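# Exact Convergence Rates of the L²-TV Regularized Model of Linear Inverse Problems with Piecewise Smooth Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model with $L^2$ and total variation (TV) regularization terms, pure TV included, is studied for linear inverse problems on the unit square with deterministic noise of level $\delta$. The exact solution is $C^3$ away from $C^{1,1/2}$ edges, which may have corners and junctions but no cusps. No source condition is assumed. For operators that are smoothing of order $a>3/2$, the worst-case $L^2$ error of the model under the best a priori choice of its parameters has exact order $\delta^{3/(4a+6)}$. The best linear method has order $\delta^{1/(2a+1)}$. For $1/2<a\le 3/2$, the model gains at most a logarithmic factor over linear methods. For Gaussian blur its error has order $K_\delta^{-3/4}$, where $K_\delta=\log(1/\delta)/\log\log(1/\delta)$. This is optimal among all methods on the class, while linear methods cannot improve on $K_\delta^{-1/2}$. For $a>3/2$, the finite element and primal-dual iteration errors are also estimated.

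**Keywords:** Linear inverse problem, Total variation, Piecewise smooth solution, Convergence rate, Saturation, Finite element method.

## 1 Introduction

Let $\Omega=(0,1)^2$ and let $A$ be a bounded linear operator on $L^2(\Omega)$. We want to recover a function $u_0$ from data $g$ satisfying

$$\|g-Au_0\|\le\delta. \tag{1.1}$$

Here $\|\cdot\|$ is the $L^2$ norm, while $\|Du\|$ denotes the isotropic total variation of $u$ in $\Omega$. When $u_0$ has discontinuities, a standard reconstruction is the minimizer of

$$E(u):=\frac12\|Au-g\|^2+\frac\beta2\|u\|^2+\alpha\|Du\|,\qquad \alpha>0,\ \beta\ge0. \tag{1.2}$$

The case $\beta=0$ goes back to [1, 20], and the case $\beta>0$ to Chavent and Kunisch [11]. Tian and Yuan [21] discretized (1.2) by finite elements and applied an accelerated primal-dual scheme of the type in [10]. They combined the regularization, perturbation, discretization and iteration errors in a single estimate.

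That estimate, however, misses the images for which the TV term is intended. Its source condition [21, Theorem 5.1] amounts to

$$A^*w-u_0\in\frac\alpha\beta\,\partial\|D\cdot\|(u_0)\quad\text{for some }w\in L^2(\Omega). \tag{1.3}$$

Thus $u_0$ must be the TV denoising of $A^*w$. Denoising a bounded BV function creates no jumps [8]. Hence, for the Gaussian blur tested in [21], no image with an edge satisfies (1.3), including the disc used in that test. It is therefore natural to ask how fast (1.2) recovers a discontinuous image in norm, and whether it does so faster than a linear method.

To our knowledge, the existing results do not settle these questions. For $\beta=0$, the condition $A^*w\in\partial\|D\cdot\|(u_0)$ gives rates in a Bregman distance [5] and convergence of level sets [9, 16]. Stronger conditions give support recovery [12] and norm estimates [22]. They all fail for the indicator of a square, whose subdifferential is empty [9, 18]. Rates over BV and Besov balls are obtained in [13, 19]. But under (1.1), for the operators considered here, no method improves on the linear $L^2$ rate uniformly over a ball of $BV\cap L^\infty$; see Remark 5.1. The work closest to ours is that of Holler and Wirth [15]. They prove $L^1$ rates for anisotropic TV and truncated Fourier data, for images that are piecewise constant on a rectangular grid and satisfy sign and separation conditions.

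In this paper we answer both questions for a class $\mathcal C_L$ of cartoon images in the spirit of [6]. Its members are piecewise $C^3$ with $C^{1,1/2}$ edges. Corners and junctions are allowed, cusps are not, and $L$ is a fixed, sufficiently large bound (Definition 2.1). The worst-case error of a reconstruction map $R$ is

$$\sup\big\{\|R(g)-u_0\|:\ u_0\in\mathcal C_L,\ \|g-Au_0\|\le\delta\big\}.$$

We denote its infimum over all maps by $e_{\rm opt}(\delta)$, over bounded linear maps by $e_{\rm lin}(\delta)$, and over the solution maps of (1.2) by $e_{\rm TV}(\delta)$. With $K_\delta=\log(1/\delta)/\log\log(1/\delta)$, Theorems 4.2, 5.1 and 5.2 give the following as $\delta\to0$.

| Operator (Section 2) | Linear methods | Model (1.2) |
|---|---|---|
| order $a>3/2$ | $e_{\rm lin}\asymp\delta^{1/(2a+1)}$ | $e_{\rm TV}\asymp\delta^{3/(4a+6)}$ |
| order $1/2<a\le3/2$ | $e_{\rm lin}\asymp\delta^{1/(2a+1)}$ | $e_{\rm lin}/\sqrt{\log(1/\delta)}\lesssim e_{\rm TV}\lesssim e_{\rm lin}$ |
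| Gaussian blur | $e_{\rm lin}\gtrsim K_\delta^{-1/2}$ | $e_{\rm TV}\asymp e_{\rm opt}\asymp K_\delta^{-3/4}$ |

So, among the orders $a>1/2$, the model has a better exponent than linear methods exactly when $a>3/2$. In the first and third rows, any $\beta\in[0,\alpha]$ may be used. In the first two rows, the lower bounds for $e_{\rm TV}$ use only two fixed piecewise $C^\infty$ images with straight edges, so additional smoothness does not help.

The main tool is a stability estimate that does not involve $A$. It implies that a function with the same frequencies up to $K$ as $u_0\in\mathcal C_L$, and no larger total variation, lies within $CK^{-3/4}$ of $u_0$. Heuristically, data of resolution $r$ determine the edges to within $r^{3/2}$. Our use of a weight that vanishes quadratically on the edges follows [7, 15]. The new ingredients are band-limited approximate certificates for general cartoons, where exact certificates need not exist, and a localization of the resulting estimate to cells of size $r$.

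Section 2 contains the definitions, and Section 3 the stability estimate. Upper and lower bounds are proved in Sections 4 and 5. Section 6 treats the discretization and iteration errors, and Section 7 concludes.

## 2 Preliminary

Functions on $\Omega$ are extended evenly and periodically to $\mathbb T=\mathbb R^2/(2\mathbb Z)^2$. This multiplies $\|u\|^2$ and $\|Du\|$ by four. Let $e_k$, $k\in\mathbb N_0^2$, be the normalized functions $\cos(\pi k_1x_1)\cos(\pi k_2x_2)$, and put

$$P_Kv=\sum_{|k|\le K}(v,e_k)e_k,\qquad \|v\|_{(s)}^2=\sum_k(1+|k|)^{2s}(v,e_k)^2 .$$

On $\mathbb T$, $P_K$ is the Fourier projection onto $|k|\le K$. The letters $c,C$ denote positive constants depending only on $L$ and $A$, unless stated otherwise.

We say that $A$ has *order $a$* if

$$c\|v\|_{(-a)}\le\|Av\|\le C\|v\|_{(-a)}\qquad\forall\, v\in L^2(\Omega). \tag{2.1}$$

An example is $(I-\Delta)^{-a/2}$ with Neumann boundary conditions. Under (2.1), every $\varphi$ with $\|\varphi\|_{(a)}<\infty$ satisfies $|(\varphi,v)|\le C\|\varphi\|_{(a)}\|Av\|$, and so lies in the range of $A^*$.

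By *Gaussian blur* we mean the operator of [21, Example 6.2], with any fixed $\eta>0$:

$$Av(x)=\frac1{2\pi\eta^2}\int_\Omega e^{-|x-\xi|^2/(2\eta^2)}v(\xi)\,d\xi,\qquad x\in\Omega. \tag{2.2}$$

These operators are injective, so (1.2) has a unique minimizer [11].

**Definition 2.1.** Let $L\ge2$. We write $u_0\in\mathcal C_L$ if there are a closed set $\Gamma\subset\mathbb T$ and a set $\Sigma\subset\mathbb T$ of at most $L$ points such that, with $d(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}$:

1. $\mathcal H^1(\Gamma\cap B_s(x))\le Ls$ for all $x$ and $0<s\le1$.
2. Each $x\in\Gamma\setminus\Sigma$ is the origin of Cartesian coordinates $(s,t)$ in which $\Gamma$ coincides, within $B_{d(x)/L}(x)$, with a graph $t=\gamma(s)$, where $\gamma(0)=\gamma'(0)=0$ and $|\gamma'(s)-\gamma'(s')|\le L|s-s'|^{1/2}$.
3. $u_0\in C^3(\mathbb T\setminus\Gamma)$, and its derivatives of orders $0$ to $3$ are bounded by $L$.

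For instance, the edges may be finitely many $C^2$ arcs that meet each other and $\partial\Omega$ only at endpoints and at nonzero angles. The jump may vanish or change sign along an edge. In lower bounds, $L$ is assumed to exceed an absolute constant.

A bounded function in $W^{1,1}(\mathbb T\setminus\Gamma)$ belongs to $SBV(\mathbb T)$, and its jump set is contained in $\Gamma$ up to a null set [2, Proposition 4.4]. Hence

$$Du_0=G\,dx+J\,\mathcal H^1|_\Gamma,\qquad |J|\le2L,\qquad \|G\|_{L^\infty}+\|G\|_{BV}\le C .$$

On the graph in (2), within distance $c\,d(x)$ of $x$, we have $J=j\nu$, where $\nu$ is the unit normal. By (3), $j$ is Lipschitz there with constant $C$.

For $|k|>K$, the mean of $|e^{i\pi k\cdot y}-1|^2$ over $|y|\le1/K$ is bounded below. Therefore

$$\|v-P_Kv\|\le C\sup_{|y|\le1/K}\|v(\cdot+y)-v\|_{L^2(\mathbb T)} . \tag{2.3}$$

Since $u_0\in BV\cap L^\infty$, we have $\|u_0(\cdot+y)-u_0\|^2\le C|y|$, and so

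$$\|u_0-P_Ku_0\|\le CK^{-1/2},\qquad K\ge1. \tag{2.4}$$

For $a>1/2$, summing over dyadic shells gives $\|P_Ku_0\|_{(a)}\le CK^{a-1/2}$. Thus, if $A$ has order $a>1/2$,

$$|(u_0,v)|\le C\big(K^{-1/2}\|v\|+K^{a-1/2}\|Av\|\big),\qquad K\ge1. \tag{2.5}$$

## 3 A Stability Estimate for Cartoon Images

In this section, constants depend only on $L$, and the proofs take place on $\mathbb T$.

**Theorem 3.1** (Stability)**.** *There are $K_0$ and $C$ such that the following holds for $u_0\in\mathcal C_L$, $u\in BV(\Omega)$ and $K\ge K_0$. Put*

$$v=u-u_0,\qquad X=\|Du\|-\|Du_0\|,\qquad \mathcal D=K^{-1}+X_++K^{1/2}\|P_Kv\| .$$

*Then*

$$-X\le C\big(K^{-1}+K^{1/2}\|P_Kv\|\big), \tag{3.1}$$

$$\|v\|^2\le C\big(K^{-1}\mathcal D^{1/2}+\mathcal D^2\big). \tag{3.2}$$

### 3.1 Band-Limited Test Functions

Fix a radial Schwartz function $\rho\ge0$ of integral one that is positive on $\overline B_{20}$ and has a nonnegative, compactly supported Fourier transform. One is obtained by squaring and normalizing the inverse transform of a nonnegative radial bump with small support. Let $\rho_r=r^{-2}\rho(\cdot/r)$, where $0<r\le1/40$.

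We call a trigonometric polynomial *band-limited* if its degree is at most $C/r$. Such functions satisfy Bernstein's inequality $\|\nabla\phi\|_{L^p}\le Cr^{-1}\|\phi\|_{L^p}$. Convolutions with $\rho_r$ are band-limited, and so are products of a bounded number of them.

Let $\Psi(t)=c_\rho\int\rho(s,t)\,ds$, with $c_\rho$ chosen so that $\Psi(0)=1$. This Schwartz function is the cosine transform of a probability density. So $\Psi(t)<1$ for $t\ne0$ and $\Psi''(0)<0$, which gives

$$(1-\Psi(t))^2+\Psi'(t)^2\ge c\min\{1,t^2\}. \tag{3.3}$$

Define

$$\psi=c_\rho\, r\,\rho_r*\mathcal H^1|_\Gamma,\qquad \tau(x)=\frac{\operatorname{dist}(x,\Gamma)}r,\qquad \omega(x)=r^{1/2}+\frac r{r+d(x)},$$

$$W=(1-\psi)^2+r^2|\nabla\psi|^2+\rho_r*\omega^2 .$$

Applying Definition 2.1(1) on dyadic annuli around the points of $\Sigma$, we find

$$\int_\Gamma\omega^2\,d\mathcal H^1\le Cr. \tag{3.4}$$

**Lemma 3.1.** *The functions $\psi$ and $W$ are band-limited, take values in $[0,C]$, and satisfy $\int\psi\le Cr$ and*

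$$W\le C\omega^2\ \text{ on }\Gamma,\qquad W\ge c\big(\min\{1,\tau^2\}+\omega^2\big)\ \text{ on }\mathbb T. \tag{3.5}$$

*Proof.* Lift $\Gamma$ to the plane. Then $\mathcal H^1(\Gamma\cap B_{Rr}(x))\le Cr(1+R)^2$. Hence, for $f=\rho$ or $f=\nabla\rho$ and all $R\ge0$,

$$\frac1r\int_{\Gamma\setminus B_{Rr}(x)}\Big|f\Big(\frac{x-y}r\Big)\Big|\,d\mathcal H^1(y)\le\frac C{1+R}. \tag{3.6}$$

The same holds for a straight line in place of $\Gamma$. Taking $R=0$ bounds $\psi$ and $W$, and $\int\psi\le Cr$ is immediate. We claim that

$$|\psi-\Psi(\tau)|+\big|\,r|\nabla\psi|-|\Psi'(\tau)|\,\big|\le C\omega. \tag{3.7}$$

Let $c_0>0$ be small. If $\operatorname{dist}(x,\Gamma)\ge c_0d(x)$, all four functions on the left are at most $C/(1+\tau)\le C\omega$ at $x$.

Otherwise, use the coordinates of Definition 2.1(2) at a point of $\Gamma$ nearest to $x$. Then $x=(0,t)$ with $|t|=r\tau$. If $\Gamma$ were the tangent line, the left side of (3.7) would vanish. By (3.6), we may restrict both $\Gamma$ and the line to their graphs over $|s|\le2c_0d(x)$, with an error $C\omega(x)$. There $|\gamma|\le C|s|^{3/2}$ and $\sqrt{1+\gamma'^2}-1\le C|s|$. The two remaining integrals therefore differ by at most

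$$\frac Cr\int_{\mathbb R}\Big(1+\frac{|s|}r\Big)^{-4}\Big(\frac{|s|^{3/2}}r+|s|\Big)ds\le Cr^{1/2}.$$

This proves (3.7). Since $\omega(y)\le(1+|x-y|/r)\,\omega(x)$ for all $x,y$, we have $\rho_r*\omega^2\asymp\omega^2$. Now (3.5) follows from (3.3) and (3.7). □

The next field takes the place of a source condition.

**Lemma 3.2.** *There is a band-limited vector field $z$ with*

$$|z|\le1,\qquad \int\big(|Du_0|-z\cdot Du_0\big)\le Cr,\qquad \|\operatorname{div}z\|\le Cr^{-1/2}. \tag{3.8}$$

*Proof.* We construct one field for $G$ and one for $J$, and then join them.

Let $\zeta=G/\sqrt{|G|^2+r^2}$. Then $|G|-G\cdot\zeta\le r$ and $\|G-\rho_r*G\|_{L^1}\le Cr$, so

$$\int\big(|G|-G\cdot(\rho_r*\zeta)\big)\,dx\le Cr. \tag{3.9}$$

The field $\arctan(G_i/r)\nabla G_i$, defined off $\Gamma$, is in $SBV$, and its jump part has mass at most $C$. Its divergence off $\Gamma$ is $r|\nabla G_i|^2/(G_i^2+r^2)+O(1)$. Since its distributional divergence has integral zero,

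$$\int_{\mathbb T\setminus\Gamma}|\nabla\zeta|^2\le\sum_{i=1}^2\int_{\mathbb T\setminus\Gamma}\frac{|\nabla G_i|^2}{G_i^2+r^2}\le\frac Cr .$$

Moreover, $|\nabla(\rho_r*\zeta)|\le\rho_r*|\nabla\zeta|+C\psi/r$ and $\|\psi\|^2\le Cr$. Hence

$$\|\nabla(\rho_r*\zeta)\|\le Cr^{-1/2}. \tag{3.10}$$

Next, let $y\mapsto\bar y$ be a Borel choice of nearest point in $\Gamma$. Put $n(y)=J(\bar y)/|J(\bar y)|$, and $n(y)=0$ where this is undefined. Let $x\in\Gamma\setminus\Sigma$ and $|y-x|\le c\,d(x)$, so that $|\bar y-x|\le2|y-x|$. If $j(x)j(\bar y)>0$, then

$$|J(x)|-J(x)\cdot n(y)=\tfrac12|j(x)|\,|\nu(x)-\nu(\bar y)|^2\le C|x-y| .$$

Otherwise $|j(x)|\le|j(x)-j(\bar y)|\le C|x-y|$, and the left side obeys the same bound. By the decay of $\rho$,

$$|J|-J\cdot(\rho_r*n)\le C\omega^2\quad\text{on }\Gamma\setminus\Sigma. \tag{3.11}$$

Choose a constant $C_1\ge\max\{2,\sup\psi\}$ and an integer $m\ge1$ with $C_1^2(1-2/C_1)^m\le1$. The band-limited function

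$$\chi=1-(1-\psi)^2(1-\psi/C_1)^m$$

satisfies $0\le\chi\le1$, $\chi\le C\psi$ and $1-\chi\le W$. In particular, $\|\chi\|^2\le\int\chi\le Cr$. Set

$$z=\chi\,(\rho_r*n)+(1-\chi)\,(\rho_r*\zeta).$$

Then $|z|\le1$. The second bound in (3.8) follows off $\Gamma$ from (3.9) and $\int\chi\le Cr$, and on $\Gamma$ from (3.4), (3.5) and (3.11). Finally, $\|z-\rho_r*\zeta\|\le Cr^{1/2}$, so Bernstein's inequality and (3.10) give the third bound. □

### 3.2 A Local Estimate

The first step of the following proof is a two-dimensional form of [15, Lemma 5]. The field $z$ lets us pass from $L^1$ to $L^2$ without assuming that $u$ is bounded.

**Lemma 3.3.** *Let $Q=(-5r,5r)^2$ and $Q'=2Q$, with coordinates $(s,t)$. Let $u\in BV(Q')$, and let $z$ be smooth with $|z|\le1$ and $|\operatorname{div}z|\le C/r$. Put*

$$\mu=|Du|-z\cdot Du,\qquad m=|Du|(Q'),\qquad q=\int_{Q'}(t/r)^2|Du| .$$

*There is a function $\bar u$, constant on each of $\{t>0\}$ and $\{t<0\}$, such that*

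$$\|u-\bar u\|_{L^2(Q)}^2\le C\big(m^{3/2}q^{1/2}+\mu(Q')^2\big).$$

*Proof.* The assertion is invariant under dilation, so we take $Q'=(-2,2)^2$. Let the values $c_\pm$ of $\bar u$ be the means of $u$ over $Q'\cap\{\pm t>1\}$. Then $|c_+-c_-|\le Cm$. For smooth $u$ and $1<t'<2$,

$$\int_0^2|u(s,t)-u(s,t')|\,dt\le\int_0^2t\,|\partial_tu(s,t)|\,dt .$$

Integrate in $s$ and $t'$, apply Poincaré's inequality on $Q'\cap\{t>1\}$, and argue likewise for $t<0$. By strict approximation on each half and the Cauchy–Schwarz inequality, every $u\in BV(Q')$ satisfies

$$\lambda:=\|u-\bar u\|_{L^1(Q')}\le C\int_{Q'}|t|\,|Du|\le C\sqrt{mq}\le Cm .$$

Let $w=(u-\max c_\pm)_+$, so that $\|w\|_{L^1(Q')}\le\lambda$. The coarea formula gives $|Du|=|Dw|+|D(u-w)|$, and hence $|Dw|-z\cdot Dw\le\mu$. Take a cutoff $\theta\in C_c^\infty(Q';[0,1])$ equal to one on $Q$. By Sobolev's inequality,

$$\|w\|_{L^2(Q)}\le C\Big(\int\theta|Dw|+\lambda\Big)\le C\Big(\mu(Q')+\Big|\int w\operatorname{div}(\theta z)\Big|+\lambda\Big)\le C(\mu(Q')+\lambda).$$

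The same bound holds for $(\min c_\pm-u)_+$. The truncation of $u$ to the interval between $c_-$ and $c_+$ has squared $L^2$ distance at most $|c_+-c_-|\lambda$ from $\bar u$. Altogether, $\|u-\bar u\|^2_{L^2(Q)}\le C(m\lambda+\mu(Q')^2)$. □

### 3.3 Proof of Theorem 3.1

Let $r=\Lambda/K$, where $\Lambda$ is large enough that all band-limited functions below have degree at most $K$. Its value is fixed in Step 4, and until then the constants do not depend on it. We take $K_0=40\Lambda$ and write

$$\mathcal D_r=r+X_++r^{-1/2}\|P_Kv\| .$$

**Step 1: comparison of $|Du|$ and $|Du_0|$.** With $z$ from Lemma 3.2, the measure $\mu=|Du|-z\cdot Du$ is nonnegative. Its mass is

$$\mu(\mathbb T)=4X+\int(|Du_0|-z\cdot Du_0)+\int P_Kv\,\operatorname{div}z\le4X+C\big(r+r^{-1/2}\|P_Kv\|\big).$$

This proves (3.1) and shows that $\mu(\mathbb T)\le C\mathcal D_r$. For band-limited $\phi\ge0$, we have

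$$\int\phi|Du|=\int\phi\,d\mu+\int\phi z\cdot Du_0-\int P_Kv\,\operatorname{div}(\phi z).$$

Bernstein's inequality therefore gives

$$\int\phi\,|Du|\le\int\phi\,|Du_0|+C\mathcal D_r\big(\|\phi\|_{L^\infty}+r^{-1/2}\|\phi\|\big). \tag{3.12}$$

**Step 2: localization.** Let $\{x_i\}$ be a maximal $r$-separated subset of $\mathbb T$. The balls $B_r(x_i)$ cover $\mathbb T$, and the balls $B_i=B_{20r}(x_i)$ have bounded overlap. Let $\phi_i$ be the periodization of $\rho((\cdot-x_i)/r)$. It is band-limited, and by (3.6) and the choice of $\rho$,

$$\phi_i\ge c\ \text{ on }B_i,\qquad \sum_i\phi_i\le C,\qquad \int\phi_i=r^2,\qquad \int\phi_i|Du_0|\le Cr .$$

Let $b_i\ge0$ with $\sum b_i^2=1$, and put $\phi=\sum b_i\phi_i$. Then $\phi\le C$, and $\|\phi\|\le Cr$ by the Cauchy–Schwarz inequality. By (3.4) and (3.5),

$$\int W\phi\,|Du_0|\le C\int\phi+C\int_\Gamma W\,d\mathcal H^1\le Cr. \tag{3.13}$$

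Apply (3.12) to $W\phi$ and take the supremum over $(b_i)$. Since $|Dv|\le|Du|+|Du_0|$, we obtain

$$\sum_i\Big(\int_{B_i}W|Dv|\Big)^2\le C\mathcal D_r^2. \tag{3.14}$$

Call $i$ an *edge index* if $\operatorname{dist}(x_i,\Gamma)\le3r$ and $d(x_i)\ge C_2r$, where $C_2$ is a large constant. For such $i$, the ball $B_i$ contains an arc of $\Gamma$ of length $r$. So there are at most $C/r$ edge indices. For these, put

$$m_i=|Du|(B_i),\qquad q_i=\int_{B_i}W|Du| .$$

If $I$ is any set of edge indices, then $\phi=\sum_{i\in I}\phi_i$ satisfies $\|\phi\|\le Cr^{1/2}$ and (3.13). Applying (3.12) to $W\phi$ and to $\phi$ yields

$$\sum_{i\in I}q_i\le C\mathcal D_r,\qquad \sum_{i\in I}m_i\le C_3(\mathcal D_r+r|I|).$$

For the set $I$ of edge indices with $m_i>2C_3r$, the second inequality gives $\sum_Im_i\le2C_3\mathcal D_r$. We use $q_i\le Cm_i$ on this set, and the Cauchy–Schwarz inequality on the other edge indices. The result is

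$$\sum_{\text{edge }i}m_i^{3/2}q_i^{1/2}\le C\mathcal D_r^2+Cr^{3/2}\,r^{-1/2}\mathcal D_r^{1/2}. \tag{3.15}$$

**Step 3: approximation of $v$ on each cell.** If $i$ is not an edge index, let $U_i=B_{2r}(x_i)$. By (3.5), $W\ge c$ on $U_i$. The Sobolev–Poincaré inequality provides a constant $w_i$ with

$$\|v-w_i\|_{L^2(U_i)}\le C\int_{B_i}W|Dv| .$$

If $i$ is an edge index, use the coordinates of Definition 2.1(2) at a point of $\Gamma$ nearest to $x_i$, and let $U_i=Q$ as in Lemma 3.3. Then $B_{2r}(x_i)\subset Q$ and $Q'\subset B_i$. For large $C_2$, the part of $\Gamma$ within distance $30r$ of the origin lies in a strip $|t|\le Cr^{3/2}$. Thus

$$(t/r)^2\le C(\min\{1,\tau^2\}+r)\le CW\quad\text{on }Q',$$

and Lemma 3.3 applies with $m\le m_i$ and $q\le Cq_i$.

On each part of $Q$ outside the strip, $u_0$ oscillates by at most $Cr$. So $u_0$ is within squared $L^2(Q)$ distance $Cr^{5/2}$ of a function that is constant on each side of $\{t=0\}$. Subtracting the two approximations gives a function $w_i$ of the same kind with

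$$\|v-w_i\|_{L^2(U_i)}^2\le C\big(m_i^{3/2}q_i^{1/2}+\mu(B_i)^2+r^{5/2}\big).$$

By (3.14), (3.15) and $r\le\mathcal D_r$,

$$\mathcal R:=\sum_i\|v-w_i\|_{L^2(U_i)}^2\le C\big(r\mathcal D_r^{1/2}+\mathcal D_r^2\big).$$

**Step 4: absorption.** Let $|y|\le r$. On $B_r(x_i)$, the functions $w_i(\cdot+y)$ and $w_i$ differ only on a set of area at most $Cr|y|$. Also $\|w_i\|_{L^\infty}\le Cr^{-1}\|w_i\|_{L^2(U_i)}$. Summing over $i$, we get

$$\|v(\cdot+y)-v\|^2\le C\mathcal R+C\frac{|y|}r\sum_i\|w_i\|_{L^2(U_i)}^2\le C\mathcal R+C\frac{|y|}r\|v\|^2 .$$

By (2.3), $\|v\|^2\le\|P_Kv\|^2+C\mathcal R+C\Lambda^{-1}\|v\|^2$. Fix $\Lambda$ so that the last term can be absorbed. Since $\|P_Kv\|\le\mathcal D_r\le C\mathcal D$, (3.2) follows. □

## 4 Convergence Analysis

### 4.1 Regularization and Perturbation Errors

The operator enters only through the cost of resolving the frequencies up to $K$. This is measured by a number $M>0$ such that

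$$\|P_Kv\|\le M\|Av\|+K^{-1}\|v\|\qquad\forall\,v\in L^2(\Omega). \tag{4.1}$$

**Theorem 4.1.** *Let $u_0\in\mathcal C_L$, $u\in BV(\Omega)$, $0\le\beta\le\alpha$ and $C_0\ge0$. Assume (1.1), (4.1) and one of the following:*

*(a) $K\delta^2\le\alpha\le(KM)^{-2}$ and $E(u)\le E(u_0)+C_0\alpha/K$;*

*(b) $M\delta\le K^{-3/2}$, $u$ minimizes $E$, and $\delta\le\|Au-g\|\le2\delta$.*

*Then $\|u-u_0\|\le CK^{-3/4}$ whenever $K\ge K_1$. The constants $C$ and $K_1$ depend only on $L$ and $C_0$.*

*Proof.* We use the notation of Theorem 3.1, and put $r=1/K$, $Y=r^{-1/2}\|P_Kv\|$ and $S=r+r^{1/2}\|v\|$. By (2.4), $|(u_0,v)|\le C(Y+S)$. Moreover,

$$E(u)-E(u_0)\ge\tfrac12\|Au-g\|^2-\tfrac12\delta^2+\alpha X+\beta(u_0,v)+\tfrac\beta2\|v\|^2. \tag{4.2}$$

In case (a), let $T=\alpha^{-1/2}\|Au-g\|$. From (4.1) and (4.2),

$$Y\le r^{1/2}T+S,\qquad \tfrac12T^2+X\le C(Y+S).$$

Together with (3.1), these give $T^2\le C(r^{1/2}T+S)$. Hence $T^2\le CS$, and so $Y+X_+\le CS$. In case (b), (4.1) gives $Y\le3S$, and then (4.2) gives $X\le CS$.

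In both cases $\mathcal D\le CS$, and (3.2) becomes

$$\|v\|^2\le C\big(r^{3/2}+r^{5/4}\|v\|^{1/2}+r\|v\|^2\big).$$

For small $r$, Young's inequality yields $\|v\|^2\le C(r^{3/2}+r^{5/3})\le Cr^{3/2}$. □

### 4.2 Convergence Rates

If $A$ has order $a$, then (4.1) holds for $K\ge1$ with $M=C_AK^a$, for some constant $C_A$. For Gaussian blur we have the following bound.

**Lemma 4.1.** *For the operator (2.2) and large $K$, (4.1) holds with $M=\exp(CK\log K)$.*

*Proof.* Let $p(\xi)=e^{-|\xi|^2/(2\eta^2)}$, and let $m_\gamma=\int_\Omega\xi^\gamma pv\,d\xi$ for multi-indices $\gamma$. Then

$$\frac{2\pi\eta^2Av(x)}{p(x)}=\int_\Omega e^{x\cdot\xi/\eta^2}pv\,d\xi=\sum_\gamma\frac{m_\gamma x^\gamma}{\gamma!\,\eta^{2|\gamma|}} .$$

On $\Omega$, the terms with $|\gamma|\ge2n$ contribute at most $C^n\|v\|/(2n)!$. The coefficients of a polynomial of degree less than $2n$ are at most $C^n$ times its $L^2(\Omega)$ norm, as its Legendre expansion shows. Since $(2n)!\ge(n!)^2$,

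$$|m_\gamma|\le C^n\big(n!\,\|Av\|+\|v\|/n!\big),\qquad |\gamma|<n .$$

For $|k|\le K$, the entire function $e_k/p$ is bounded by $e^{CK}$ on the complex polydisc of radius $3$. Its Taylor coefficients are therefore at most $e^{CK}3^{-|\gamma|}$. Expanding $(v,e_k)=(pv,e_k/p)$ gives

$$|(v,e_k)|\le e^{CK}\big(C^nn!\,\|Av\|+(C^n/n!+2^{-n})\|v\|\big).$$

Take $n=\lceil C'K\rceil$ with $C'$ large, and sum over $k$. □

**Theorem 4.2** (Convergence rates)**.** *Let $u_0\in\mathcal C_L$, let (1.1) hold with $\delta$ small, and let $u$ minimize (1.2).*

*(1) If $A$ has order $a>3/2$, $K=(C_A\delta)^{-2/(2a+3)}$, $\alpha=K\delta^2$ and $0\le\beta\le\alpha$, then $\|u-u_0\|\le C\delta^{3/(4a+6)}$.*

*(2) If $A$ is Gaussian blur, $\alpha=\delta$ and $0\le\beta\le\alpha$, then $\|u-u_0\|\le CK_\delta^{-3/4}$.*

*(3) If $A$ has order $a>1/2$, $\beta=\delta^{4a/(2a+1)}$ and $\alpha\le\delta^2$, then $\|u-u_0\|\le C\delta^{1/(2a+1)}$. This also holds for the linear method obtained with $\alpha=0$.*

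*Proof.* Part (1) is Theorem 4.1(a) with $C_0=0$. For (2), take $K=cK_\delta$ with $c$ small. Then $M\le\delta^{-1/4}$ by Lemma 4.1, and Theorem 4.1(a) applies again.

For (3), insert (2.5) with $K=\delta^{-2/(2a+1)}$ into (4.2), and use $X\ge-C$. This gives

$$\|Au-g\|^2+\beta\|v\|^2\le C\delta\big(\delta+\|Au-g\|+\beta^{1/2}\|v\|\big),$$

so $\beta\|v\|^2\le C\delta^2$. □

**Remark 4.1.** By Theorem 4.1(b), the bounds in (1) and (2) also hold for any $0\le\beta\le\alpha$ for which $\delta\le\|Au-g\|\le2\delta$. This discrepancy principle requires no knowledge of $a$ or $L$.

## 5 Sharpness of the Rates

### 5.1 Linear Methods and Arbitrary Methods

**Lemma 5.1.** *Let $n$ be large, and let $v$ be orthogonal in $L^2(\Omega)$ to all polynomials of degree less than $n$. Then $\|Av\|\le\varepsilon_n\|v\|$, where $\varepsilon_n=Cn^{-a}$ if $A$ has order $a>0$, and $\varepsilon_n=C^nn^{-n/2}$ for Gaussian blur.*

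*Proof.* For $|k|\le K:=n/25$, Taylor's formula gives

$$|(v,e_k)|\le C\frac{(\sqrt2\pi K)^n}{n!}\|v\|\le C2^{-n}\|v\| .$$

Since $\|v\|_{(-a)}\le\|P_Kv\|+K^{-a}\|v\|$, the first bound follows. The Gaussian kernel, as a function of $\xi$, is bounded by $C^n$ on the complex polydisc of radius $\sqrt n$, uniformly in $x\in\Omega$. By Cauchy's estimates, its Taylor polynomial of degree $n-1$ approximates it on $\Omega$ to within $C^nn^{-n/2}$. □

The next proof uses two familiar devices: passing to the convex hull for linear methods (cf. [14]), and perturbing at a high angular frequency (cf. [17]).

**Theorem 5.1.** *Let $\delta$ be small. If $A$ has order $a>1/2$, then $e_{\rm lin}(\delta)\ge c\delta^{1/(2a+1)}$. For Gaussian blur, $e_{\rm lin}(\delta)\ge cK_\delta^{-1/2}$ and $e_{\rm opt}(\delta)\ge cK_\delta^{-3/4}$.*

*Proof.* Let $V_n$ be the de la Vallée Poussin kernel on the circle. It reproduces trigonometric polynomials of degree at most $n$, and satisfies $\|V_n\|_{L^1}\le3$ and $|V_n|\le Cn$. Subtract $V_n\,d\varphi$ from the unit mass at $\varphi=0$, and let $\nu$ be the image of this measure under $\varphi\mapsto\frac12+\frac14\sin\varphi$.

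The measure $\nu$ has total variation at most $4$ and annihilates polynomials of degree at most $n$. Near $1/2$, it consists of a unit atom and a density bounded by $Cn$. Put

$$H_t=\mathbf 1_{\{x_1>t\}},\qquad F=\int H_t\,d\nu(t).$$

Here $H_t\in\mathcal C_L$, since $1/4\le t\le3/4$. The function $F$ is orthogonal to polynomials of degree less than $n$. It has a unit jump and slope at most $Cn$ nearby, so $\|F\|\ge cn^{-1/2}$.

Choose $v=\theta F$ with $0<\theta\le1/4$ and $\|v\|=cn^{-1/2}/4$. By Lemma 5.1, $\|Av\|\le\delta$ for a suitable $n\asymp\delta^{-2/(2a+1)}$ or $n\asymp K_\delta$, respectively. Let a linear map $R$ have worst-case error $e$. Using noise of both signs shows that $\|R\|\delta\le e$. Integrating the bound $\|RAH_t-H_t\|\le e$ against $\theta|\nu|$ gives $\|RAv-v\|\le e$. Hence $\|v\|\le2e$, which proves both bounds on $e_{\rm lin}$.

For the last assertion, use polar coordinates $(\varrho,\varphi)$ about the centre of $\Omega$. Let $u_\pm$ be the indicators of the sets

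$$\big\{\varrho<\tfrac14\pm\tfrac18n^{-3/2}\cos n\varphi\big\}.$$

Their boundaries are uniformly $C^{1,1/2}$, so $u_\pm\in\mathcal C_L$. Also $\|u_+-u_-\|\asymp n^{-3/4}$. Rotation by $\pi/n$ reverses the sign of $u_+-u_-$, so its angular frequencies are odd multiples of $n$. Lemma 5.1 therefore gives $\|Au_+-Au_-\|\le\delta$ for a suitable $n\asymp K_\delta$. The data $g=Au_+$ are then admissible for both images, and every method has error at least $\frac12\|u_+-u_-\|$ on one of them. □

**Remark 5.1.** The functions $\pm v$ in this proof are bounded in $BV\cap L^\infty$ and are both compatible with $g=0$. So, after scaling, the lower bounds for linear methods apply to all methods on a ball of $BV\cap L^\infty$ centred at zero. The improved rates cannot follow from estimates that use only such a norm of $u_0$.

### 5.2 Saturation of the Model (1.2)

**Theorem 5.2** (Saturation)**.** *Let $A$ have order $a>1/2$. There are two fixed images $u^1,u^2\in\mathcal C_L$, piecewise $C^\infty$ with straight edges, with the following property. For every small $\delta$ and all $\alpha>0$, $\beta\ge0$, there are $u_0\in\{u^1,u^2\}$ and data satisfying (1.1) for which the minimizer $u$ of (1.2) obeys*

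$$\|u-u_0\|\ge\begin{cases}c\,\delta^{3/(4a+6)},&a>3/2,\\ c\,\delta^{1/(2a+1)}|\log\delta|^{-1/2},&1/2<a\le3/2.\end{cases}$$

The first image is a jump on a ramp, which is smeared when $\alpha$ is small. The second has a corner, which is cut off when $\alpha$ is large.

Put $t=x_1-\frac12$. Fix an even $\vartheta\in C_c^\infty((-1,1);[0,1])$ equal to one on $[-\frac12,\frac12]$, and let

$$u^1=\tfrac12\operatorname{sgn}t+\int_0^t\vartheta(4t')\,dt',\qquad u^2=\mathbf 1_{(1/2,1)^2}.$$

Let $Z=\vartheta(2t)$, and choose $w$ with $A^*w=-Z'$. Define

$$\mathcal B(u)=\int_\Omega\big(|Du|-Z\,D_1u\big)=\|Du\|-(w,Au)\ge0 .$$

With $g'=g-\alpha w$, we have

$$E(u)=\tfrac12\|Au-g'\|^2+\alpha\mathcal B(u)+\tfrac\beta2\|u\|^2+\text{const}. \tag{5.1}$$

**Lemma 5.2.** *Let $A$ have order $a>1/2$. Put $\lambda=|\log\ell|^{1/2}$ if $a=3/2$, and $\lambda=1$ otherwise. For every small $\ell>0$ there are a function $\tilde u$ and a number $s$, depending continuously on $\ell$, with the following properties.*

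*(1) If $a\le3/2$, then $s=\lambda\ell^{a+1/2}$. If $a>3/2$, then $\ell^{a+1/2}\le s\le C\ell^{(2a+3)/3}$.*

*(2) We have $\|A(\tilde u-u^1)\|\le Cs$, $\|\tilde u-u^1\|^2\ge c\ell$ and*

$$\alpha\mathcal B(\tilde u)+\tfrac\beta2\big(\|\tilde u\|^2-\|u^1\|^2\big)\le-\beta\ell/8. \tag{5.2}$$

*(3) For each $\epsilon>0$ there are $C_\epsilon,\ell_\epsilon>0$ such that, for $\ell\le\ell_\epsilon$, $u\in BV(\Omega)$ and $v=u-u^1$,*

$$-\beta(u^1,v)\le\alpha\mathcal B(u)+C_\epsilon\beta(\lambda\ell)^{1/2}\|v\|+\epsilon\beta\ell\big(1+\|Av\|/s\big). \tag{5.3}$$

*All constants and thresholds are independent of $\alpha$ and $\beta$.*

*Proof.* Let

$$f_\ell(t)=\Big(\frac t{2\ell}-\frac12\operatorname{sgn}t\Big)\mathbf 1_{\{|t|<\ell\}} .$$

The function $u^1+f_\ell$ is continuous and nondecreasing in $t$, and $\mathcal B(u^1+f_\ell)=0$. Direct calculation gives $\|f_\ell\|^2=\ell/6$ and $\|u^1+f_\ell\|^2-\|u^1\|^2\le-\ell/3$.

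*The case $a\le3/2$.* Take $\tilde u=u^1+f_\ell$. Since $f_\ell$ has mean zero, its $k$-th cosine coefficient is at most $C\ell^2k$ in modulus. Hence

$$\|f_\ell\|_{(-a)}^2\le C\ell^4\sum_{1\le k\le1/\ell}k^{2-2a}+\ell^{2a}\|f_\ell\|^2\le Cs^2 .$$

This gives (2). Part (3) follows from (2.5) with $1/K=\Lambda\lambda\ell$ and $\Lambda$ large, since then $K^{a-1/2}=\Lambda^{1/2-a}\ell/s$.

*The case $a>3/2$.* With a large constant $\Lambda_0$ and the convention $\alpha/0=\infty$, let

$$r=\Lambda_0\max\big\{\ell,\ \min\{\ell^{2/3},(\alpha\ell/\beta)^{1/2}\}\big\},\qquad s=\ell^2r^{a-3/2}.$$

Then (1) holds, and $r\le1/8$ for small $\ell$. Let $n=\lceil a\rceil$, and fix $p_0,\dots,p_n\in C_c^\infty(-1,1)$ biorthogonal to $1,t,\dots,t^n$. Define

$$q(t)=\sum_{j=1}^n\frac1r\,p_j\Big(\frac tr\Big)\int\Big(\frac{t'}r\Big)^jf_\ell(t')\,dt',\qquad \tilde u=u^1+f_\ell-q .$$

We have $|q|+r|q'|\le C\ell^2/r^2$. The function $f=f_\ell-q$ is supported in $[-r,r]$, has vanishing moments up to order $n$, and satisfies $\int|tf|\le C\ell^2$. Its $k$-th cosine coefficient is thus at most $C\ell^2k\min\{1,rk\}^n$ in modulus. Summing gives $\|f\|_{(-a)}\le Cs$.

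Next, $\mathcal B(\tilde u)=2\int(\tilde u')_-\le C\ell^2/r^2$. If $r\ge\Lambda_0\ell^{2/3}$, then $|q'|\le1$, and $\mathcal B(\tilde u)=0$ because the ramp has slope one on $[-r,r]$. Otherwise $r\ge\Lambda_0(\alpha\ell/\beta)^{1/2}$, and $\alpha\mathcal B(\tilde u)\le C\beta\ell/\Lambda_0^2$. Also $\|q\|_{L^1}+\|q\|^2\le C\ell/\Lambda_0$. Fixing $\Lambda_0$ large gives (2).

For (3), assume $\beta>0$, and let $b=\Lambda\ell$ with $\Lambda\ge\Lambda_0$ large. Suppose first that $b\le r/2$, and put

$$\Phi(t)=\vartheta(t/r)\frac{(|t|-b)_+^2}{4b},\qquad S=u^1+\Phi'+f_b .$$

The function $S$ is smooth. It equals $t+t/(2b)$ for $|t|\le r/2$ and $u^1$ for $|t|\ge r$, and $|S^{(j)}|\le C_jr^{1-j}/b$ for $|t|\le r$. Interpolation between integers $j\ge1$ gives $\|S\|_{(a)}\le Cr^{3/2-a}/b$.

Since $\Phi\ge0$, $\Phi(0)=0$ and $Z=1$ on the support of $\Phi$,

$$(\Phi',v)=-\int_\Omega\Phi\,D_1u+\int\Phi\,dt\le C\frac{r^2}b\big(\mathcal B(u)+r\big).$$

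Writing $-u^1=f_b+\Phi'-S$, we obtain

$$-(u^1,v)\le C\Big(b^{1/2}\|v\|+\frac{r^2}b\mathcal B(u)+\frac{r^3}b+\frac{r^{3/2-a}}b\|Av\|\Big). \tag{5.4}$$

In this case $r>\Lambda_0\ell$, so $r^2\le\Lambda_0^2\alpha\ell/\beta$. Hence $C\beta r^2/b\le\alpha$ for large $\Lambda$.

If instead $b>r/2$, then (2.5) with $K=1/b$ gives (5.4) without its two middle terms. In both cases $r^3/b\le C\ell/\Lambda$ and $r^{3/2-a}/b=\ell/(\Lambda s)$. So (5.3) follows for large $\Lambda$. □

*Proof of Theorem 5.2.* Let $c_1>0$ and $\beta_0>0$ be small constants, fixed in this order in Case 2.

**Case 1: $\beta\ge\beta_0$.** Take $g=Au^1$ and $v=u-u^1$. Differentiating $E(\theta u)$ at $\theta=1$ gives $\beta\|u\|^2\le-(Av,Au)$. Thus $\|u\|\le C\|v\|$, and so $\|v\|\ge c\|u^1\|$.

**Case 2: $\beta<\beta_0$ and $\alpha\le\max\{\beta,c_1\delta\}$.** We use $u_0=u^1$. By continuity and Lemma 5.2(1), there is an $\ell$ with

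$$s=c_1\max\{\delta,(\beta\ell)^{1/2}\}.$$

It can be taken below any prescribed threshold once $\delta$ and $\beta_0$ are small. Since $s=o(\ell)$, we have $\beta\le s^2/(c_1^2\ell)\le s$, and therefore $\alpha\le s$.

If $s=c_1\delta$, take $g=A\tilde u+\alpha w$. Then $g'=A\tilde u$ and $\|g-Au^1\|\le Cs$. Otherwise take $g=Au^1$, so that $\|A\tilde u-g'\|\le Cs=Cc_1(\beta\ell)^{1/2}$. For small $c_1$, both choices satisfy (1.1) and

$$\|Au^1-g'\|\le Cs,\qquad \tfrac12\|A\tilde u-g'\|^2\le\beta\ell/16 .$$

Put $T=\|Au-g'\|$ and $v=u-u^1$. From $E(u)\le E(\tilde u)$, (5.1) and (5.2),

$$\tfrac12T^2+\alpha\mathcal B(u)+\beta(u^1,v)\le-\beta\ell/16 .$$

If $\beta=0$, then $T=0$, so $u=\tilde u$ and $\|v\|^2\ge c\ell$. If $\beta>0$, we use (5.3), $\|Av\|\le T+Cs$ and $\beta\ell\le s^2/c_1^2$. Young's inequality then gives

$$\frac{\beta\ell}{16}\le C_\epsilon\beta(\lambda\ell)^{1/2}\|v\|+\Big(C\epsilon+\frac{\epsilon^2}{2c_1^2}\Big)\beta\ell .$$

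Fixing $\epsilon$ small, and then $\beta_0$, we obtain $\|v\|^2\ge c\ell/\lambda$. The asserted bounds follow from $s\ge c_1\delta$ and Lemma 5.2(1). For $a=3/2$, we use here that $\lambda\le C|\log\delta|^{1/2}$.

**Case 3: $\alpha>\max\{\beta,c_1\delta\}$.** Take $g=Au^2$, and put $v=u-u^2$ and $y=x-(\frac12,\frac12)$.

Removing the triangle $\Theta=\{y_1,y_2>0,\ y_1+y_2<\epsilon\}$ from a quadrant shortens its boundary by $(2-\sqrt2)\epsilon$. There is $q\in C_c^\infty(B_1)$ with $\|q\|_{C^1}\le C\epsilon^2$ and the same moments as $\mathbf 1_\Theta$ up to order $n=\lceil a\rceil$. Fix $\epsilon$ small. For small $\varrho$, the function $\tilde u=u^2+(q-\mathbf 1_\Theta)(y/\varrho)$ satisfies

$$\|D\tilde u\|\le\|Du^2\|-c\varrho,\qquad \|\tilde u\|^2\le\|u^2\|^2+C\varrho^2,\qquad \|\tilde u-u^2\|_{(-a)}\le C\varrho^{a+1}.$$

For the last bound, the coefficients with $|k|\le1/\varrho$ are at most $C\varrho^2(\varrho|k|)^n$, and the others are controlled by $\|\tilde u-u^2\|\le C\varrho$.

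Take $\varrho=c'\delta^{1/(2a+1)}$ with $c'$ small. Then $E(u)\le E(\tilde u)\le E(u^2)-c\alpha\varrho$. Since $\beta\le\alpha$, it follows that

$$c\varrho\le\|Du^2\|-\|Du\|+\|v\|. \tag{5.5}$$

Now consider the field

$$z=\frac{(y_2\cos\pi y_1,\ y_1\cos\pi y_2)}{\sqrt{|y|^2+\varrho^4}} .$$

It has zero normal component on $\partial\Omega$, and satisfies $|z|\le1$, $\|\operatorname{div}z\|\le C|\log\varrho|^{1/2}$ and $\int_\Omega z\cdot Du^2\ge\|Du^2\|-2\varrho^2$. Consequently

$$\|Du^2\|-\|Du\|\le2\varrho^2+C|\log\varrho|^{1/2}\|v\| .$$

With (5.5), this gives $\|v\|\ge c\delta^{1/(2a+1)}|\log\delta|^{-1/2}$. For $a>3/2$ and small $\delta$, this exceeds $\delta^{3/(4a+6)}$. □

## 6 Discretization and Iteration Errors

Let $\mathcal T_h$ belong to a shape-regular, quasi-uniform family of triangulations of $\Omega$. Constants may now also depend on this family. Let $u_h^*$ minimize $E$ over the continuous piecewise affine functions. The nodal interpolant $\mathcal I_h$ satisfies, for smooth $w$ and $p=1,2$ [4, Section 4.4],

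$$\|w-\mathcal I_hw\|_{L^p}+h\|\nabla(w-\mathcal I_hw)\|_{L^p}\le Ch^2\|D^2w\|_{L^p}. \tag{6.1}$$

For $\beta>0$, let $u_h^n$ be generated by the accelerated primal-dual scheme [21, Algorithm 1]. We start it from zero, with $\tau_0=1/(6\|A\|^2)$ and $\sigma_0=4\|\nabla\|^2\alpha^2\tau_0^2$. Here $\|\nabla\|\le C/h$ is the norm of the gradient on the finite element space. These values satisfy the step size condition of that algorithm, and [21, Theorem 5.3] states that

$$\|u_h^{N+1}-u_h^*\|^2\le\frac{\tau_{N+1}^2}{\tau_0^2}\big(\|u_h^*\|^2+\sigma_0\|p_h^*\|^2\big),\qquad \tau_{n+1}=\frac{\tau_n}{\sqrt{1+2\beta\tau_n}}, \tag{6.2}$$

where $p_h^*$ is a discrete dual solution, so that $|p_h^*|\le1$.

**Theorem 6.1.** *Let $A$ have order $a>3/2$, let $u_0\in\mathcal C_L$, and let (1.1) hold. For small $\delta$ and $h$, set*

$$K=\min\{(C_A\delta)^{-2/(2a+3)},\,h^{-2/5}\},\qquad \alpha=(C_AK^{a+1})^{-2}.$$

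*Then $\|u_h^*-u_0\|\le C(\delta^{3/(4a+6)}+h^{3/10})$ for every $\beta\in[0,\alpha]$. If $\beta=\alpha$, then for all $N\ge1$,*

$$\|u_h^{N+1}-u_0\|\le C\Big(\delta^{3/(4a+6)}+h^{3/10}+\frac{\alpha^{-1}+h^{-1}}N\Big). \tag{6.3}$$

*Proof.* We mollify and interpolate as in [3], and then correct the low frequencies. Put $r=1/K$, $\epsilon=r^{3/2}$ and $u_\epsilon=\rho_\epsilon*u_0$. Note that $h\le r^{5/2}$. Let $V$ be convolution with a fixed radial Schwartz kernel rescaled to length $r$, whose symbol equals one for $|k|\le K$.

By (6.1), $(I-\mathcal I_h)V$ has norm at most $Ch^2/r^2\le Cr^3$ on $L^2(\Omega)$. So we can solve

$$y=u_0-\mathcal I_hu_\epsilon+(I-\mathcal I_h)Vy .$$

The finite element function $u_h=\mathcal I_h(u_\epsilon+Vy)$ satisfies $u_0-u_h=(I-V)y$. Write $y=y_1+y_2$ with $y_1=u_0-u_\epsilon$. Then

$$\|y_1\|\le Cr^{3/4},\qquad \|y_2\|\le Ch^2\epsilon^{-2}+Cr^3\|y\|\le Cr^2 .$$

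We now compare the three terms of $E(u_h)$ with those of $E(u_0)$. Since $\rho$ is even,

$$\|\nabla Vy_1\|_{L^1}\le C\epsilon^2\|D^3Vu_0\|_{L^1}\le C\epsilon^2r^{-2}=Cr .$$

Also $\|\nabla Vy_2\|_{L^1}\le Cr$, $\|Du_\epsilon\|\le\|Du_0\|$ and $\|D^2u_\epsilon\|_{L^1}\le C/\epsilon$. Hence (6.1) gives

$$\|Du_h\|\le\|Du_0\|+Cr+Ch\big(\epsilon^{-1}+r^{-2}\|y\|\big)\le\|Du_0\|+Cr .$$

Next, $|(y_1,e_k)|\le C\epsilon^2|k|^2|(u_0,e_k)|$. Using (2.4) on dyadic shells and $a>3/2$, we get

$$\|u_0-u_h\|_{(-a)}\le C\epsilon^2\|u_0-P_Ku_0\|_{(2-a)}+Cr^a\|y_2\|\le Cr^{a+3/2}.$$

Finally,

$$\|u_h\|^2-\|u_0\|^2=-2\big((I-V)u_0,y\big)+\|(I-V)y\|^2\le Cr .$$

Since $\delta^2\le\alpha r\asymp r^{2a+3}$, these estimates give $E(u_h^*)\le E(u_h)\le E(u_0)+C\alpha/K$. Theorem 4.1(a) proves the first assertion, and in particular $\|u_h^*\|\le C$.

For $\beta\tau_0\le4$, the recursion in (6.2) implies $\tau_{n+1}^{-1}\ge\tau_n^{-1}+\beta/2$. Thus $\tau_{N+1}\le2/(\beta N)$, and (6.3) follows from (6.2). □

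**Remark 6.1.** For operators of order $a>3/2$, (6.3) is a counterpart of [21, Theorem 5.6] that needs no source condition. The rate $\delta^{3/(4a+6)}$ is reached with $h\asymp\delta^{5/(2a+3)}$ and $N\asymp\delta^{-(8a+11)/(4a+6)}$. We do not claim that these choices of $h$ and $N$ are optimal.

## 7 Conclusions

We determined the worst-case $L^2$ accuracy of TV and $L^2$-TV regularization on the class $\mathcal C_L$ of planar cartoon images, under deterministic noise and without source conditions. For operators of order $a>1/2$ and the best a priori parameters, the exponent is

$$\max\Big\{\frac1{2a+1},\ \frac3{4a+6}\Big\}.$$

The upper and lower bounds match up to constants for $a>3/2$, and up to a logarithmic factor otherwise. For Gaussian blur, the model is order optimal among all reconstruction methods on this class, and linear methods are not. For $a>3/2$, the improved rate is retained by the finite element primal-dual scheme of [21]. Whether a data-dependent parameter choice can overcome the saturation in Theorem 5.2 is left open.
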